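# General stopping points and allocation strategies in discrete time

Claude

*Autonomous unpublished manuscript*

(dynamic allocation/optional increasing paths/optional sampling)

**ABSTRACT** In the formulation of dynamic allocation used by El Karoui and Karatzas [El Karoui, N. & Karatzas, I. (1993) *Proc. Natl. Acad. Sci. USA* 90, 1232–1236], a policy retires at a stopping point of a multi-parameter filtration. With three or more independent arms, some stopping points cannot be reached with certainty by any policy. We ask with what probability they can be reached. For $d$ arms, the best probability is at least the $\ell^p$-norm of the law of the stopping point, where $p=2^{d-1}-1$. No smaller exponent will do, even at the expense of a constant factor and even for coin tossing. This yields an optional sampling inequality with sharp exponent for nonnegative supermartingales in any number of parameters.

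## Section 1. Introduction

Suppose that $d$ independent "arms" disclose information as they are pulled. A *stopping point* is a random vector $\nu=(\nu_1,\dots,\nu_d)$ that can be recognized on arrival: after $s_i$ pulls of arm $i$, for each $i$, one knows whether $\nu=s$. An *allocation strategy* chooses the pulls one after another, in the light of what has been seen. Pulls cannot be undone, so a strategy that overshoots $\nu$ in one coordinate has missed it for good. How likely is the best strategy to pass through $\nu$, and how much of a reward offered at $\nu$ can it collect?

Both notions appear in the treatment of the multi-armed bandit by El Karoui and Karatzas (1), which builds on Mandelbaum (2) and Whittle (3). They go back to Krengel and Sucheston (4), Mandelbaum and Vanderbei (5), Walsh (6), and Washburn and Willsky (7). It is known from these works that every stopping point can be reached when $d=2$, that this fails when $d=3$, and that optional sampling for supermartingales fails with it. Hürzeler (8) found classes of supermartingales for which optional sampling survives; ref. 9 gives a general account.

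To our knowledge, the size of the failure has not been studied. The nearest quantitative results compare subcube partitions with decision trees (10, 11). They count the queries needed to identify a cell when overshooting is allowed, and they let the number of coordinates grow. For fixed $d$ a gap of that kind is at most $d$, since the arms can be pulled in rotation.

We show that, for every fixed $d$, the loss is governed by the number $p=2^{d-1}-1$ of ways to split the arms into two nonempty teams:

$$\sup_T P(T\text{ passes through }\nu)\ \ge\ \Big(\sum_s P(\nu=s)^p\Big)^{1/p},$$

and the exponent cannot be lowered. The case $d=2$, $p=1$ is the classical theorem. For three, four and five arms the sharp exponents are 3, 7 and 15.

The problem is formulated in section 2, where we also explain why the loss does not arise in the bandit problem itself. Section 3 gives the tools for reaching a stopping point, and section 4 those for hiding one. The main results are in section 5. Section 6 treats stopping points with a prescribed range. Proofs are deferred to *Section 7*.

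## Section 2. Stopping Points and Policies

Let $\{\mathcal F_i(t)\}_{t\in\mathbf N_0}$, $i=1,\dots,d$, be independent filtrations with trivial initial σ-fields, where $d\ge2$. Order $S=\mathbf N_0^d$ coordinatewise, and set

$$\mathcal F(s)\triangleq\bigvee_{i=1}^d\mathcal F_i(s_i),\qquad [r,s]\triangleq\{u\in S: r\le u\le s\}.$$

We write $\mathbf N=\{1,2,\dots\}$, $|s|=\sum_i s_i$, and $e_i$ for the $i$th unit vector. A *chain* is a totally ordered set.

An *allocation strategy* is a random path $T=\{T(t)\}_{t\in\mathbf N_0}$ that starts at $0$, has steps in $\{e_1,\dots,e_d\}$, and satisfies

$$\{r\to u\}\triangleq\{T(|r|)=r,\ T(|r|+1)=u\}\in\mathcal F(r),\qquad r,u\in S. \tag{2.1}$$

We write $s\in T$ if the path visits $s$. A *stopping point* is a random element $\nu$ of $S$ with $\{\nu=s\}\in\mathcal F(s)$ for all $s$. A *policy* consists of a strategy $T$ and a time $\tau\le\infty$ with $\{\tau=t,\ T(t)=r\}\in\mathcal F(r)$ for all $t$ and $r$.

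For a stopping point $\nu$ and a nonnegative adapted field $X=\{X(s)\}_{s\in S}$, define

$$\rho(\nu)\triangleq\sup_T P(\nu\in T),\qquad \Psi(X)\triangleq\sup_{(T,\tau)}E[X(T(\tau));\,\tau<\infty]. \tag{2.2}$$

Following $T$ and stopping if it meets $\nu$ is a policy. Hence

$$E[X(\nu);\,\nu\in T]\le\Psi(X), \tag{2.3}$$

and $\Psi(X)=\rho(\nu)$ for the field $X(s)=1_{\{\nu=s\}}$. If $X$ is a supermartingale, so is $\{X(T(t))\}$ for every $T$, and then $\Psi(X)=X(0)$.

Let us first look at the bandit. Suppose that arm $i$ carries predictable rewards $h_i(t)\in[0,K(1-\beta)]$, where $0<\beta<1$. Let $M_i(t)\in[0,K]$ be its Gittins index, and put

$$\underline M_i(t,\theta)\triangleq\min_{t\le u\le\theta}M_i(u),\qquad \sigma_i(m)\triangleq\inf\{\theta:\underline M_i(0,\theta)\le m\}.$$

We quote two facts from ref. 1 (equations 3.8, 2.8b, 3.5 and 5.2 there). First,

$$E\Big[\sum_{\theta\ge t}\beta^\theta h_i(\theta+1)\,\Big|\,\mathcal F_i(t)\Big]=(1-\beta)\,E\Big[\sum_{\theta\ge t}\beta^\theta\underline M_i(t,\theta)\,\Big|\,\mathcal F_i(t)\Big]. \tag{2.4}$$

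Second, the best expected discounted reward of a policy that receives $M\in[0,K]$ on retirement is

$$\Phi(0;M)=K-\int_M^K\prod_{i=1}^dE\beta^{\sigma_i(m)}\,dm. \tag{2.5}$$

Discounted reward depends on the order of the pulls. To define it at a stopping point, we replace discounting by killing. Let $\zeta_1,\dots,\zeta_d$ be independent of each other and of the arms, with $P(\zeta_i>t)=\beta^t$, and adjoin $\zeta_i\wedge(t+1)$ to $\mathcal F_i(t)$. Pull number $\zeta_i$ of arm $i$ is "fatal" and ends the game. The reward field is

$$X_M(s)\triangleq\sum_{i=1}^d\sum_{u=1}^{s_i}h_i(u)+M\,1_{\{s_i<\zeta_i\text{ for all }i\}}.$$

A policy that is cut short at the first fatal pull earns from $X_M$, on average, its expected discounted reward. Call a stopping point of the enlarged filtration *admissible* if $\nu_i\le\zeta_i$ for all $i$, with equality for at most one $i$.

**PROPOSITION 2.1.** *Every admissible stopping point satisfies $EX_M(\nu)\le\Phi(0;M)$.*

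Thus the index rule is optimal even against stopping points that no strategy can reach. The proof adapts the prevailing-charge argument of Weber (12). For general reward fields the picture is quite different.

## Section 3. Sheets

Call $\Gamma\subset S$ a *sheet* if $\{1,\dots,d\}$ can be split into nonempty sets $I$ and $I^c$ so that the projections of $\Gamma$ on $\mathbf N_0^I$ and on $\mathbf N_0^{I^c}$ are both chains. On a sheet, each of the two teams of arms acts as a single arm. The two-parameter theorem of refs. 4–7 then takes the following form.

**LEMMA 3.1.** *For every stopping point $\nu$ and every sheet $\Gamma$, there is a strategy $T$ such that $\nu\in T$ a.s. on $\{\nu\in\Gamma\}$.*

For $w:S\to[0,\infty)$ write $w(\Gamma)=\sum_{s\in\Gamma}w(s)$, and set

$$W(w)\triangleq\sup\{w(\Gamma):\Gamma\text{ is a sheet}\},\qquad p\triangleq2^{d-1}-1. \tag{3.1}$$

**LEMMA 3.2.** *We have $\sum_s w(s)^p\le W(w)^p$.*

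*Remark 3.1:* This is a weighted Erdős–Szekeres inequality. The version for two orders is in section 3 of Tidor *et al.* (13), who credit the weighting idea also to Wagner. Our proof uses the labels of Seidenberg (14), in the packing form known from the discussion of Erdős problem 1026. The lexicographic arrangement **7.2** below is likewise the usual extremal one for such inequalities. It does not by itself settle our question, because a strategy need not confine itself to a sheet.

## Section 4. Hidden Marks

In the *coin model of width $b$*, there are $d$ independent sequences of fair $\{0,1\}$-valued coin tosses, and $\mathcal F_i(t)$ is generated by the first $bt$ tosses of the $i$th sequence.

A *mark* at the site $c\in\mathbf N^d$ is a sum modulo 2 of $d$ tosses, of which the $i$th is disclosed by pull number $c_i$ of arm $i$. Different marks use different tosses, and several marks may have the same site. Any finite family of marks can be accommodated by taking $b$ large. This is the simplest form of secret sharing (cf. ref. 15).

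**LEMMA 4.1.** *For every $r\in S$, the marks with site $c\le r$ are $\mathcal F(r)$-measurable. The other marks are independent fair bits, jointly independent of $\mathcal F(r)$.*

Let $D\subset\mathbf N^d$ be finite. A *system of checkpoints* assigns to each $s\in D$ a nonempty finite list $C(s)$ of points $c\in\mathbf N^d$ with $c\le s$, repetitions allowed. We require that, for all $s\ne s'$ in $D$,

$$\text{some }c\in C(s)\text{ satisfies }c\le s',\quad\text{or some }c\in C(s')\text{ satisfies }c\le s. \tag{4.1}$$

The *gate* of $s$ is $G(s)\triangleq\bigcup_{c\in C(s)}[c,s]$.

Place a separate mark at each entry of each list; the model may carry further marks as well. Let $A_s$ be the event that all marks of $C(s)$ equal 1, while all marks of the other lists whose sites are $\le s$ equal 0.

**LEMMA 4.2.** *The events $A_s\in\mathcal F(s)$, $s\in D$, are disjoint and have positive probability. For every strategy $T$ and every $w:D\to[0,\infty)$,*

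$$\sum_{s\in D}w(s)\,P(s\in T\mid A_s)\ \le\ g(w)\triangleq\max_{\gamma\text{ a chain}}w\big(\{s\in D:\gamma\cap G(s)\ne\emptyset\}\big). \tag{4.2}$$

*Consequently, for any upper bound $\bar s$ of $D$, there are a stopping point $\nu$ with values in $D\cup\{\bar s\}$ and a bounded adapted field $X\ge0$, vanishing off $D$, such that*

$$E[X(s);\,\nu=s]=w(s)\quad(s\in D),\qquad \Psi(X)\le g(w). \tag{4.3}$$

This lemma reduces a bound over all adaptive strategies to a count along deterministic chains. We shall also need a stopping point that is almost never reached.

**LEMMA 4.3.** *Let $d\ge3$, $o\in\mathbf N^d$ and $n\in\mathbf N$. There is a finite family of marks that determines, in any coin model carrying it, a stopping point $\nu$ with values in $o+\{0,\dots,2^n-1\}^3\times\{0\}^{d-3}$ and with*

$$\rho(\nu)\le(3/4)^n. \tag{4.4}$$

*Remark 4.1:* The case $n=1$ is essentially the familiar cyclic counterexample on three bits. Iterating a small partition is a standard device in query complexity (10), where each iteration multiplies the number of coordinates. Marks allow us to iterate with three arms.

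## Section 5. The Sharp Exponent

**THEOREM 5.1.** *For every stopping point $\nu$ and every nonnegative adapted field $X$,*

$$\Big(\sum_{s\in S}\big(E[X(s);\,\nu=s]\big)^p\Big)^{1/p}\le\Psi(X),\qquad p=2^{d-1}-1. \tag{5.1}$$

*In particular,*

$$\rho(\nu)\ge\Big(\sum_{s\in S}P(\nu=s)^p\Big)^{1/p}. \tag{5.2}$$

**THEOREM 5.2.** *Let $d\ge3$, $1\le q<2^{d-1}-1$ and $\varepsilon>0$. In the coin model of width one, there is a bounded stopping point $\nu$ with*

$$\rho(\nu)\le\varepsilon\Big(\sum_{s\in S}P(\nu=s)^q\Big)^{1/q}. \tag{5.3}$$

**COROLLARY 5.1** (optional sampling). *If $q\ge2^{d-1}-1$, every nonnegative supermartingale $X$ and every stopping point $\nu$ satisfy*

$$\Big(\sum_{s\in S}\big(E[X(s);\,\nu=s]\big)^q\Big)^{1/q}\le X(0). \tag{5.4}$$

*If $1\le q<2^{d-1}-1$, the ratio of the left side to the right side is unbounded. This is so even for bounded stopping points and $[0,1]$-valued supermartingales in the coin model of width one.*

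Let $C_d(N)$ be the least constant such that $EX(\nu)\le C_d(N)\Psi(X)$ for all independent filtrations, all nonnegative adapted fields, and all stopping points that take at most $N$ values.

**COROLLARY 5.2.** *We have*

$$C_d(N)\le N^{1-1/p},\qquad C_d(k^p+1)\ge k^{p-1}/p\quad(k\ge2). \tag{5.5}$$

*Hence, for each $d$, the constant $C_d(N)$ is of exact order $N^{1-1/p}$.*

*Remark 5.1:* The advantage of a stopping point with $N$ values over all policies can thus be of order $N^{2/3}$ with three arms and $N^{6/7}$ with four, and no larger.

*Remark 5.2:* The proof of Theorem 5.1 uses only that $\mathcal F(r)$ and $\mathcal F(s)$ are conditionally independent given $\mathcal F(r\wedge s)$. This is the condition (F4), under which Wang (16) has extended the results of ref. 1. By Theorem 5.2, full independence gives no better exponent than (F4).

## Section 6. Stopping Points with a Prescribed Range

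With three arms, Lemma 3.1 is best possible up to a factor of 3, however the reward is distributed over the lattice.

**THEOREM 6.1.** *Let $d=3$, and let $w\ge0$ have finite support in $\mathbf N^3$. Consider all independent filtrations, nonnegative adapted fields $X$ and stopping points $\nu$ such that $E[X(s);\,\nu=s]=w(s)$ for every $s$. Over this class,*

$$W(w)\le\inf\Psi(X)\le3\,W(w). \tag{6.1}$$

*The best constant $C$ in $EX(\nu)\le C\,\Psi(X)$, for stopping points with values in $\{1,\dots,L\}^3$, lies between $L/6$ and $L$.*

In any dimension, one may simply guess $\nu_3,\dots,\nu_d$ and use the two-parameter theorem for the rest. If the first two coordinates are unrestricted, nothing better can be guaranteed.

**THEOREM 6.2.** *Let $d\ge3$. The best constant $C$ in $EX(\nu)\le C\,\Psi(X)$, over all independent filtrations, nonnegative adapted fields and stopping points with $1\le\nu_i\le L_i$ for $i=3,\dots,d$, is exactly*

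$$C=L_3L_4\cdots L_d. \tag{6.2}$$

For $d\ge4$ we do not know the order of the best constant when all $d$ coordinates are bounded by the same $L$.

## Section 7. Proofs

*Proof of Proposition 2.1:* Fix $i$. Let $\mathcal H(t)$ be generated by the original $\mathcal F_i(t)$ and by the whole of the other enlarged filtrations. Then $\nu_i$ is a stopping time of $\mathcal H(t)\vee\sigma(\zeta_i\wedge(t+1))$. Hence $\{\nu_i=t\}$ agrees on $\{\zeta_i>t\}$ with some $B_t\in\mathcal H(t)$. Let $\tau$ be the first $t$ for which $B_t$ occurs. It is an $\mathcal H$-stopping time, and $\nu_i=\tau\wedge\zeta_i$.

By independence, Eq. **2.4** remains true with $\mathcal H(t)$ in place of $\mathcal F_i(t)$. Apply it at $0$ and at $\tau$, subtract, and use $\underline M_i(\tau,\theta)\ge\underline M_i(0,\theta)$. Since $\zeta_i$ is independent of $\mathcal H(\infty)$, this gives

$$E\sum_{u=1}^{\nu_i}h_i(u)=E\sum_{t<\tau}\beta^th_i(t+1)\le(1-\beta)E\sum_{t<\tau}\beta^t\underline M_i(0,t)=E[Z_i;\,\nu_i=\zeta_i],$$

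where $Z_i\triangleq\underline M_i(0,\zeta_i-1)$. The events $\{\nu_i=\zeta_i\}$ are disjoint, so $EX_M(\nu)\le E[M\vee\max_iZ_i]$. The $Z_i$ are independent, and $P(Z_i\le m)=E\beta^{\sigma_i(m)}$. The last expectation is therefore the right side of Eq. **2.5**. ∎

*Proof of Lemma 3.1:* Extend the two projections of $\Gamma$ to deterministic paths $x(0),x(1),\dots$ in $\mathbf N_0^I$ and $y(0),y(1),\dots$ in $\mathbf N_0^{I^c}$, each starting at the origin and taking unit steps. Write $\langle a,b\rangle=(x(a),y(b))$, and consider the disjoint events

$$B_1=\{\nu=\langle a',b\rangle\text{ for some }a'>a\},\qquad B_2=\{\nu=\langle a,b'\rangle\text{ for some }b'>b\}.$$

The two teams of arms are independent, so $B_1$ and $B_2$ are conditionally independent given $\mathcal F(\langle a,b\rangle)$. The product of their conditional probabilities therefore vanishes. The event

$$J(a,b)\triangleq\big\{P(B_1\mid\mathcal F(\langle a,b\rangle))>0\big\}$$

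thus contains $B_1$ and is disjoint from $B_2$, up to null sets.

Let $T$ step from $\langle a,b\rangle$ to $\langle a+1,b\rangle$ on $J(a,b)$, and to $\langle a,b+1\rangle$ otherwise. This is a strategy. Discard the countably many null sets above, and suppose that $\nu=\langle a^*,b^*\rangle$ while $T$ is at $\langle a,b\rangle\le\nu$, $\langle a,b\rangle\ne\nu$. If $b=b^*$, then $B_1$ occurs and $a$ is increased. If $a=a^*$, then $B_2$ occurs and $b$ is increased. Otherwise either step stays below $\nu$. Hence $T$ arrives at $\nu$. ∎

*Proof of Lemma 3.2:* We may assume that $w$ has finite support $D$. For each $i$, let $\prec_i$ be a strict linear order on $D$ that ranks points by their $i$th coordinate, with ties broken arbitrarily.

There are $p$ proper subsets $I$ of $\{1,\dots,d\}$ that contain 1. For each of them, declare $s<_Is'$ if

$$s\prec_is'\ \text{ for }i\in I,\qquad s'\prec_is\ \text{ for }i\notin I,$$

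except that for $I=\{1,\dots,d-1\}$ the condition on coordinate $d$ is dropped. Each $<_I$ is a strict partial order. Its chains are sheets; in the exceptional case this holds because every subset of a single coordinate axis is a chain. Any two distinct points are comparable in one of these orders, since the exceptional order also covers the pairs on which all $\prec_i$ agree.

Let $z_I(s)$ be the greatest weight of a $<_I$-chain with last element $s$. Then $w(s)\le z_I(s)\le W(w)$, and $s<_Is'$ implies $z_I(s)\le z_I(s')-w(s')$. The cubes

$$\prod_I\big(z_I(s)-w(s),\ z_I(s)\big],\qquad s\in D,$$

are therefore disjoint subsets of $(0,W(w)]^p$. Comparing volumes proves the lemma. ∎

*Proof of Lemma 4.1:* If $c\le r$, all $d$ tosses of the mark have been disclosed at $r$. From every other mark, select one toss that has not been disclosed at $r$. Conditionally on all unselected tosses, these marks are independent fair bits. ∎

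*Proof of Lemma 4.2:* Measurability and positivity follow from Lemma 4.1. If $c\in C(s)$ and $c\le s'$ with $s'\ne s$, the corresponding mark is 1 on $A_s$ and 0 on $A_{s'}$. Condition **4.1** thus gives disjointness.

Let $P_0$ be $P$ conditioned on all the marks of all the lists being 0. Fix $s\in D$, and put $R=[0,s]\setminus G(s)$; this set contains $0$. If $r\in R$, no mark of $C(s)$ has its site in $[0,r]$. So $P(\cdot\mid A_s)$ and $P_0$ impose the same conditions on the marks with sites in $[0,r]$. By Lemma 4.1, conditions on the remaining marks have no effect on $\mathcal F(r)$. Therefore

$$P(\cdot\mid A_s)=P_0\quad\text{on }\mathcal F(r),\qquad r\in R. \tag{7.1}$$

A path through $s$ must step from $R$ into $G(s)$, and no path can do so twice. By Eqs. **2.1** and **7.1**,

$$P(s\in T\mid A_s)\le\sum_{r\in R,\ u\in G(s)}P(r\to u\mid A_s)=\sum_{r\in R,\ u\in G(s)}P_0(r\to u)\le P_0\big(T\text{ meets }G(s)\big).$$

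Multiply by $w(s)$ and sum over $s$. The measure $P_0$ does not depend on $s$, and every realization of $T$ is a chain, so inequality **4.2** follows.

Finally, put $\nu=s$ on $A_s$, and $\nu=\bar s$ off the union of these events. That union belongs to $\mathcal F(\bar s)$, so $\nu$ is a stopping point. Set $X(s)=w(s)1_{A_s}/P(A_s)$ for $s\in D$, and $X=0$ off $D$. A policy with path $T$ earns at most $\sum_sE[X(s);\,s\in T]$, which is the left side of **4.2**. This proves **4.3**. ∎

*Proof of Lemma 4.3:* Let $Q_0$ be the three-dimensional cube in the statement. Consider any dyadic subcube $Q$ of $Q_0$, with side $2\ell\ge2$ and least point $a$. Give it three marks $\xi_1,\xi_2,\xi_3$, at the sites $a+\ell e_1$, $a+\ell e_2$, $a+\ell e_3$. With indices taken modulo 3, define

$$\eta_i=0\ \text{ if }(\xi_{i+1},\xi_{i+2})=(1,0),\qquad \eta_i=1\ \text{ otherwise}.$$

At most one $\eta_i$ vanishes, and $P(\eta_i=1)=3/4$. The *successor* of $Q$ is the subcube with side $\ell$ and least point $a+\ell\sum_i\eta_ie_i$. Let $Q_{j+1}$ be the successor of $Q_j$, and define $\nu$ by $Q_n=\{\nu\}$.

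For each of the four possible values $\eta^*$ of $\eta$, the event $\{\eta=\eta^*\}$ depends only on those $\xi_i$ with $\eta_i^*=1$. The sites of these marks lie below every point of the corresponding successor. The event $\{\nu=s\}$ is either empty or an intersection of $n$ such events, so it belongs to $\mathcal F(s)$.

Now fix a strategy $T$, an index $j<n$, and a possible value $Q$ of $Q_j$. Let $R$ be the set of points of $S$ that lie above none of the three sites of $Q$. For each $u\in Q\setminus R$, choose $i(u)\in\{1,2,3\}$ with $u_{i(u)}\ge a_{i(u)}+\ell$.

Suppose that $Q_j=Q$ and that $T$ visits a point $v\in Q_{j+1}$. Then $v\notin R$, so $T$ leaves $R$ by a step $r\to u$ with $u\le v$. The point $u$ lies between one of the sites and $v$, and hence in $Q\setminus R$. Since $v_{i(u)}\ge u_{i(u)}$, we must have $\eta_{i(u)}=1$.

For $r\in R$, Lemma 4.1 shows that the three marks of $Q$ are independent of the σ-field generated by $\mathcal F(r)$ and all the other marks. This σ-field contains $\{Q_j=Q\}\cap\{r\to u\}$. Since a path leaves $R$ at most once,

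$$P(Q_j=Q,\ T\text{ meets }Q_{j+1})\le\frac34\sum_{r\in R,\ u\in Q\setminus R}P(Q_j=Q,\ r\to u)\le\frac34\,P(Q_j=Q,\ T\text{ meets }Q_j).$$

Sum over $Q$ and iterate in $j$ to obtain inequality **4.4**. ∎

*Proof of Theorem 5.1:* Assume $\Psi(X)<\infty$, and let $w(s)=E[X(s);\,\nu=s]$. Lemma 3.1 and inequality **2.3** give $w(\Gamma)\le\Psi(X)$ for every sheet $\Gamma$. Lemma 3.2 then gives **5.1**. The choice $X(s)=1_{\{\nu=s\}}$ gives **5.2**. ∎

*Proof of Theorem 5.2:* We construct $k^p$ points whose gates no chain can meet more than $pk$ times, and then turn them into a stopping point.

(*i*) *The points.* List the splittings of $\{1,\dots,d\}$ into two nonempty sets as $\{I_j,I_j^c\}$, $j=1,\dots,p$, in such a way that

$$|I_j|\ge|I_j^c|,\qquad |I_1|\ge|I_2|\ge\dots\ge|I_p|.$$

If $j<l$, then $I_j$ meets both $I_l$ and $I_l^c$. Indeed, $I_j$ is at least as large as either set and differs from both, so it is contained in neither.

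Fix $k\ge2$. For $a\in\{0,\dots,k-1\}^p$, define $s(a)\in\mathbf N^d$ by the base-$k$ expansions

$$s_i(a)=1+\sum_{l=1}^pk^{p-l}\delta_{il}(a),\qquad \delta_{il}(a)=\begin{cases}a_l,& i\in I_l,\\ k-1-a_l,& i\notin I_l.\end{cases} \tag{7.2}$$

If $a$ and $a'$ first differ in position $l$, with $a_l<a_l'$, then

$$s_i(a)<s_i(a')\ \text{ for }i\in I_l,\qquad s_i(a)>s_i(a')\ \text{ for }i\notin I_l. \tag{7.3}$$

So $D=\{s(a)\}$ consists of $k^p$ pairwise incomparable points.

(*ii*) *The checkpoints.* Give $s(a)$ the checkpoints $c^1(a),\dots,c^p(a)$, where

$$c_i^j(a)=\begin{cases}s_i(a),& i\in I_j,\\[2pt] 1+\sum_{l<j}k^{p-l}\delta_{il}(a),& i\notin I_j.\end{cases} \tag{7.4}$$

Suppose that $a$ and $a'$ first differ in position $j$, with $a_j<a_j'$. On $I_j$ we have $c_i^j(a)<s_i(a')$, by **7.3**. Off $I_j$ we have $c_i^j(a)=c_i^j(a')\le s_i(a')$. Thus $c^j(a)\le s(a')$, and condition **4.1** holds.

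(*iii*) *The gates.* Fix $j$, and take $u\in[c^j(a),s(a)]$ and $v\in[c^j(a'),s(a')]$, where $a\ne a'$ first differ in position $l$.

Suppose that $l<j$. For every $i$, the number $u_i-1$ has the same first $j-1$ digits as $s_i(a)-1$, and likewise for $v$ and $a'$. So $u$ and $v$ are strictly ordered in opposite directions on $I_l$ and $I_l^c$, and they are incomparable.

Suppose that $l>j$. On $I_j$, the points $u$ and $v$ agree with $s(a)$ and $s(a')$. Since $I_j$ meets both $I_l$ and $I_l^c$, relation **7.3** shows again that they are incomparable.

If a chain meets both boxes, it follows that $l=j$, and so $a_j\ne a_j'$. A chain therefore meets $[c^j(a),s(a)]$ for at most $k$ values of $a$. Summing over $j$, we obtain

$$g(w)\le pk\qquad\text{for }w\equiv1\text{ on }D. \tag{7.5}$$

(*iv*) *The stopping point.* Adding a copy of $s$ to the list $C(s)$ halves $P(A_s)$. It changes no gate, and it changes no other $A_{s'}$ because the points of $D$ are incomparable. All the $P(A_s)$ are powers of $1/2$, so we can arrange that they have a common value $\pi>0$.

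Choose $n$ with $(3/4)^n\le\pi$, and choose $o$ strictly above every point of $D$. Let $\nu'$ be given by Lemma 4.3, using additional marks. Put $\nu=s$ on $A_s$, and $\nu=\nu'$ off $\bigcup_sA_s$. This union belongs to $\mathcal F(o)$ and $\nu'\ge o$, so $\nu$ is a bounded stopping point. By **4.2**, **4.4** and **7.5**,

$$\rho(\nu)\le\pi(pk+1),\qquad\text{whereas}\qquad\Big(\sum_sP(\nu=s)^q\Big)^{1/q}\ge\pi k^{p/q}.$$

Since $p/q>1$, inequality **5.3** holds for large $k$, in a coin model of some width $b$.

(*v*) *Reduction to width one.* Disclose the same tosses one per pull. Then $b\nu$ is a stopping point, and its law has the same $\ell^q$-norm as that of $\nu$. Given a strategy $T'$ in this model, form $\lceil T'(t)/b\rceil$ coordinatewise and delete repetitions. Call the resulting path $T$.

The event that $T$ steps from $r$ to $r+e_i$ is a union of events $\{r'\to r'+e_i\}$ for $T'$, with $r'\le br$. So $T$ is a strategy in the model of width $b$. It visits $\nu$ whenever $T'$ visits $b\nu$. Hence $\rho(b\nu)\le\rho(\nu)$. ∎

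*Proof of Corollary 5.1:* The first claim follows from **5.1**, the identity $\Psi(X)=X(0)$, and the fact that $\ell^q$-norms decrease in $q$.

For the second, take $\nu$ from Theorem 5.2, say with $\nu\le\bar s$. Put $X=0$ off $[0,\bar s]$, and define it on $[0,\bar s]$ by the backward recursion

$$X(s)=\max\Big\{1_{\{\nu=s\}},\ \max_{1\le i\le d}E[X(s+e_i)\mid\mathcal F(s)]\Big\}.$$

This is a $[0,1]$-valued supermartingale with $X(\nu)=1$. Consider the policy that stops or pulls according to which term attains the maximum, stopping in case of a tie with the first term. It stops in bounded time, and $X$ is a martingale along it until then. It therefore stops at $\nu$ with probability $X(0)$. Thus $X(0)\le\rho(\nu)$, and **5.3** completes the proof. ∎

*Proof of Corollary 5.2:* The upper bound follows from **5.1** and Hölder's inequality. The lower bound is trivial for $d=2$. For $d\ge3$, apply **4.3** and **7.5** to the system **7.2**, **7.4**. The resulting stopping point takes at most $k^p+1$ values, and $EX(\nu)=k^p$ while $\Psi(X)\le pk$. ∎

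*Proof of Theorem 6.1:* The first inequality follows from Lemma 3.1 and **2.3**. For the second, let $D$ be the support of $w$, and give each $s\in D$ the checkpoints

$$(s_1,s_2,1),\qquad(s_1,1,s_3),\qquad(1,s_2,s_3).$$

Of any two points, one is at most the other in two of the three coordinates, so condition **4.1** holds. If a chain $\gamma$ meets $[(s_1,s_2,1),s]$, then $(s_1,s_2)$ lies in the projection of $\gamma$ on the first two coordinates. The points $s$ with this property form a sheet. The same is true for the other two checkpoints, so $g(w)\le3W(w)$. Now apply **4.3**.

The cube $\{1,\dots,L\}^3$ is a union of $L$ sheets, which gives $C\le L$. A sheet contains at most $(2L-1)L$ of its points. Taking $w\equiv1$ on the cube and $\bar s=(L,L,L)$ gives $C\ge L^3/(6L^2)$. ∎

*Proof of Theorem 6.2:* Put $n=L_3\cdots L_d$. Fixing $(s_3,\dots,s_d)$ defines a sheet, so Lemma 3.1 and **2.3** give $C\le n$.

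For the converse, enumerate $\prod_{i\ge3}\{1,\dots,L_i\}$ as $y^1,\dots,y^n$, in such a way that $y^j\le y^l$ implies $j\ge l$. For $1\le j\le n$ and $1\le a\le k$, consider the point

$$s(j,a)=\big((j-1)k+a,\ \ jk+1-a,\ \ y^j\big),$$

with the two checkpoints

$$c'(j,a)=\big((j-1)k+a,\ jk+1-a,\ 1,\dots,1\big),\qquad c''(j)=\big((j-1)k+1,\ (j-1)k+1,\ y^j\big).$$

Condition **4.1** holds, because $c'(j,a)\le s(l,a')$ when $j<l$, and $c''(j)\le s(j,a')$ for all $a'$.

For fixed $j$, the first two coordinates of the points $s(j,a)$ form incomparable pairs. A chain therefore meets $[c'(j,a),s(j,a)]$ for at most one $a$. These boxes account for at most $n$ gates.

Next, suppose that $u\in[c''(j),s(j,a)]$ and $v\in[c''(l),s(l,a')]$ are comparable, with $j<l$. Then $u_1<v_1$, so $u\le v$ and $y^j\le y^l$, contrary to the enumeration. A chain thus meets boxes of this second kind for only one $j$, and they account for at most $k$ gates.

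Apply **4.3** with $w\equiv1$ and $\bar s=(nk,nk,L_3,\dots,L_d)$. It gives $C\ge nk/(n+k)$, which tends to $n$ as $k\to\infty$. ∎

---

1. El Karoui, N. & Karatzas, I. (1993) *Proc. Natl. Acad. Sci. USA* **90,** 1232–1236.
2. Mandelbaum, A. (1986) *Probab. Theory Rel. Fields* **71,** 129–147.
3. Whittle, P. (1980) *J. R. Stat. Soc. B* **42,** 143–149.
4. Krengel, U. & Sucheston, L. (1981) *J. Multivariate Anal.* **11,** 199–229.
5. Mandelbaum, A. & Vanderbei, R. J. (1981) *Z. Wahrscheinlichkeitstheor. Verw. Geb.* **57,** 253–264.
6. Walsh, J. B. (1981) in *Processus Aléatoires à Deux Indices*, Lecture Notes in Mathematics 863 (Springer, Berlin), pp. 172–201.
7. Washburn, R. B. & Willsky, A. S. (1981) *Ann. Probab.* **9,** 957–970.
8. Hürzeler, H. E. (1985) *Ann. Probab.* **13,** 1224–1235.
9. Cairoli, R. & Dalang, R. C. (1996) *Sequential Stochastic Optimization* (Wiley, New York).
10. Kothari, R., Racicot-Desloges, D. & Santha, M. (2015) *Separating decision tree complexity from subcube partition complexity*, arXiv:1504.01339.
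11. Göös, M., Pitassi, T. & Watson, T. (2018) *SIAM J. Comput.* **47,** 2435–2450.
12. Weber, R. (1992) *Ann. Appl. Probab.* **2,** 1024–1033.
13. Tidor, J., Wang, V. Y. & Yang, B. (2016) *1-color-avoiding paths, special tournaments, and incidence geometry*, arXiv:1608.04153.
14. Seidenberg, A. (1959) *J. London Math. Soc.* **34,** 352.
15. Shamir, A. (1979) *Commun. ACM* **22,** 612–613.
16. Wang, C. (2023) *The Gittins index is optimal for dynamic allocation with conditionally independent filtrations*, arXiv:2312.09350.
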